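# Kriging limits and analytic prediction intervals for smoothed matrix factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

ROPES smooths and completes a matrix by penalising the roughness of its factors. We study it when the two dimensions grow in proportion and the rank may be as large as the dimensions. We assume stationary Gaussian factors, Gaussian noise, and cells observed independently with any fixed probability. The penalties are translation invariant and well conditioned, and have the scale suggested by the model, but they need not match the true smoothness.

We prove that ROPES is locally approximated by kriging around a pilot surface. The error of the pilot is a stationary Gaussian field, independent of the noise and of the pattern of missing cells. This gives prediction intervals in closed form, computed from the data alone. Their coverage, conditional on the whole pattern, tends to the nominal level when the dimensions, and then three tuning constants, tend to their limits. We also obtain confidence intervals when the noise variance is known and the signal variance does not vanish, and a corrected predictor whose intervals are never longer.

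**Keywords:** Matrix completion, Nuclear norm, Smoothing, Kriging, Prediction intervals, Conditional coverage, Functional data

## 1 Introduction

This paper is about the distribution of the estimate $\hat Z=UV^T$ obtained from the problem

$$\min_{U,V}\Big(\|W\odot(Y-UV^T)\|^2+\lambda\|KU\|^2+\theta\|LV\|^2\Big),\tag{1}$$

where:

- $Y$ is an $n\times m$ data matrix;
- $W=(w_x)$ equals 1 at the observed cells $x$ and 0 elsewhere;
- $U$ and $V$ have $\min(n,m)$ columns;
- $K$ and $L$ measure roughness, and $\lambda,\theta>0$;
- $\|\cdot\|$ is the Frobenius norm and $\odot$ is the element-wise product.

Dokumentov and Hyndman (2014) proposed this method under the name ROPES. They identified the Gaussian model behind it, suggested Monte Carlo intervals, and asked whether intervals can be found analytically. We answer this question asymptotically, for cells missing independently, in a class of models which contains theirs when the penalties are translation invariant.

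The answer rests on the local approximation

$$\hat Z\approx\mu+(W+D)^{-1}W(Y-\mu).\tag{2}$$

Here matrices are treated as vectors indexed by cells, $W$ acts as a diagonal operator, and $D$ is a non-random convolution. The pilot $\mu$ differs from the true surface by a stationary Gaussian field. Although the pilot is computed from the same data, this field is asymptotically independent of the noise and of $W$.

Section 2 gives the model. Section 3 describes the intervals and states the main theorem. In Section 4 we prove (2) for a smoothed penalty, and in Section 5 we pass to the exact solutions of (1). Section 6 completes the proof of the main theorem. Section 7 allows trends and non-periodic boundaries, and Section 8 discusses limitations.

### 1.1 Motivation based on sparse functional data

A smoother should be more certain at a cell surrounded by observations than in the middle of a gap. Intervals which are correct only on average over cells may fail at both places. We therefore ask for coverage conditional on $W$.

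The intervals must also account for shrinkage. Refitting after adding noise, as in the original proposal, does not do this. With a large enough penalty the refits are all zero with high probability, and the confidence interval collapses to a point.

### 1.2 Connection to kriging and cross-validation

For quadratic penalties, smoothing is kriging (Kimeldorf and Wahba, 1970), and this leads to the intervals of Wahba (1983) and Nychka (1988). The penalty that (1) places on $\hat Z$ is a nuclear norm, so ROPES is neither linear nor local. Equation (2) confines both difficulties to the pilot.

Our pilot is a linearised form of block cross-validation (Burman et al., 1994), in the spirit of approximate leave-one-out formulas (Rahnama Rad and Maleki, 2020).

### 1.3 Connection to matrix completion

Penalties with smoothness or side information are studied by Fithian and Mazumder (2018) and Kidziński and Hastie (2018). Giménez-Febrer et al. (2019) give error bounds for such methods.

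The closest results on inference are those of Chen et al. (2019), Xia and Yuan (2021) and Chernozhukov et al. (2023). They need a rank which is small relative to the dimensions and a signal which dominates the noise in operator norm. Both conditions fail in the model implied by ROPES, in the scaling studied here. The conformal intervals of Gui et al. (2023) need no model, but their guarantee is an average over the missing cells.

At large rank, Maillard et al. (2021) and Barbier et al. (2024) study fully observed matrices, and Capponi and Stojnic (2024) study missing blocks without roughness penalties. In high-dimensional regression with independent designs, the limit is described by a few scalars (Bayati and Montanari, 2012; El Karoui et al., 2013). In our problem neighbouring cells stay coupled, and the limit is a random operator on a lattice.

The inverse in (2) resembles subordination in free probability (Biane, 1998). We identify it from its response to local changes, an idea which goes back to Aizenman and Wehr (1990).

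## 2 The model

Cells are elements of $\mathbb Z_n\times\mathbb Z_m$. We write $N=nm$, $o$ for the origin, $|x|$ for the sup-distance from $o$, and $e_x$ for the unit vector at $x$.

Fix a constant $C_0$ and a summable sequence $\alpha_t\ge0$. A *filter* is a circulant matrix whose entries at circular distance $t$ from the diagonal are at most $\alpha_t$ in absolute value. We make four assumptions.

1. $1/C_0\le m/n\le C_0$, and $\lambda\theta=\nu^2n$ for a fixed $\nu>0$.
2. $K$ and $L$ are symmetric filters with eigenvalues at least $1/C_0$.
3. $Y=Z^\star+E$, where $E$ has independent $N(0,\sigma^2)$ entries, $\sigma>0$ is fixed, and
$$Z^\star=n^{-1/2}\sum_{j=1}^k(P_j\xi_j)(Q_j\xi_j')^T+\Xi,\qquad k\le C_0n.$$
The $P_j,Q_j$ are filters and the $\xi_j,\xi_j'$ are standard Gaussian vectors. The field $\Xi$ is the convolution of Gaussian white noise with a kernel bounded by $\alpha_{|t_1|}\alpha_{|t_2|}$. All these sources of randomness are independent.
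4. The $w_x$ are independent Bernoulli variables with fixed mean $p\in(0,1)$, independent of everything else.

Suppose a complexity matrix stacks periodic differences and a positive multiple of the identity. Replacing it by $(K^TK)^{1/2}$ leaves (1) unchanged and gives Assumption 2.

The model of Dokumentov and Hyndman is then the case $k=\min(n,m)$, $P_j\propto K^{-1}$, $Q_j\propto L^{-1}$, $\Xi=0$. Assumption 1 is the scaling under which its signal and noise have comparable variances. We allow every component its own strength and smoothness, unrelated to $K$ and $L$. For prediction, $\Xi$ can also be read as correlated error.

By the factorisation formula for the nuclear norm (Srebro et al., 2005), the estimates $\hat Z$ are the minimisers of

$$\tfrac12\sum_xw_x(Y_x-Z_x)^2+\rho_\varepsilon(Z)\tag{3}$$

at $\varepsilon=0$, where

$$\rho_\varepsilon(Z)=\frac{\nu n}{2}\operatorname{tr}\big(H(Z)^2+\varepsilon^2I\big)^{1/2}+\frac\varepsilon2\|Z\|^2,\qquad H(Z)=\frac1{\sqrt n}\begin{bmatrix}0&KZL\\LZ^TK&0\end{bmatrix}.$$

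Indeed, $\rho_0(Z)=\nu\sqrt n\|KZL\|_*$. For $0<\varepsilon\le1$, let $Z^\varepsilon$ be the unique minimiser of (3), and put

$$\Delta=Z^\varepsilon-Z^\star,\qquad R^\varepsilon=W(Y-Z^\varepsilon),\qquad G=\big(W+\nabla^2\rho_\varepsilon(Z^\varepsilon)\big)^{-1}.$$

Thus $G$ is an $N\times N$ matrix, and $GW$ is the hat matrix of the smoothed fit.

## 3 The confidence and prediction intervals

Choose a small $\varepsilon$ and two radii $r$ and $s$. The intervals are calculated as follows.

1. Compute $Z^\varepsilon$, $R^\varepsilon$ and the entries of $G$ near its diagonal.
2. For each cell $x$, with $J=\{y:|y-x|\le s\}$, compute the pilot
$$\hat\mu_x=Z^\varepsilon_x-\Big[\big((G_{JJ})^{-1}-W_{JJ}\big)^{-1}R^\varepsilon_J\Big]_x.$$
3. Let $\hat c(u)$ be the average of $(Y_y-\hat\mu_y)(Y_{y+u}-\hat\mu_{y+u})$ over all $y$ for which both $y$ and $y+u$ are observed.
4. For a missing cell $x$, put $b_y=\mathbf 1_{y=x}-G_{xy}w_y$ for $|y-x|\le r$, and
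$$\hat v_x=\sum_{y,z}b_yb_z\,\hat c(y-z).\tag{4}$$
The prediction interval is $\hat Z_x\pm q\sqrt{\hat v_x}$, where $q$ is the required normal quantile.

The inverse in step 2 exists because $(G_{JJ})^{-1}\succeq W_{JJ}+\varepsilon I$. No step uses $k$, $\sigma$, $p$ or the true filters.

We can also minimise (4) over all $b$ with $b_x=1$ which otherwise use only observed cells within distance $r$. Call the minimiser $\tilde b$ and the minimum $\tilde v_x$, so that $\tilde v_x\le\hat v_x$. The corrected predictor is

$$\tilde Z_x=\hat\mu_x-\sum_{y\ne x}\tilde b_y(Y_y-\hat\mu_y).$$

If a variance estimate is not positive or a minimiser does not exist, the quantities concerned may be defined arbitrarily.

By the *iterated limit* we mean that $n\to\infty$, then $s\to\infty$, then $r\to\infty$, and finally $\varepsilon\to0$, with upper limits at the inner stages.

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $\hat Z$ be any measurable choice of solution of (1). Put $\zeta_x=(Y_x-\hat Z_x)/\sqrt{\hat v_x}$, and let $\Phi$ be the standard normal distribution function. The following hold in probability, in the iterated limit.*

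*(a) For every cell $x$,*
$$(1-w_x)\sup_t\big|\operatorname{Prob}(\zeta_x\le t\mid W)-\Phi(t)\big|\to0.$$

*(b) Let $A$ be any set of missing cells, chosen as a function of $W$, with $|A|/N$ bounded away from zero in probability. Then*
$$\sup_t\Big|\frac{\#\{x\in A:\zeta_x\le t\}}{|A|}-\Phi(t)\Big|\to0.$$

*(c) If $\operatorname{Var}(Z^\star_o)$ is bounded away from zero, (a) and (b) also hold for $(Z^\star_x-\hat Z_x)/\sqrt{\hat v_x-\sigma^2}$.*

*(d) Statements (a) and (b) also hold for $(Y_x-\tilde Z_x)/\sqrt{\tilde v_x}$.*

Part (b) describes the single data set in hand. For example, $A$ may consist of all missing cells with no observed neighbour.

## 4 Reduction to kriging

In this section $\varepsilon>0$ is fixed. Constants $C$ may depend on $\varepsilon$, while constants $C_1$ do not. We identify the cells with a box centred at the origin of $\mathbb Z^2$, and take $W$ to be the restriction of one Bernoulli field on $\mathbb Z^2$.

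**Theorem 2.** *Under Assumptions 1–4, every sequence of dimensions has a subsequence with the following property. There are*

- *a non-random convolution $D$ on $\ell^2(\mathbb Z^2)$ with $\varepsilon I\preceq D\preceq CI$; and*
- *a centred stationary Gaussian field $h$ with bounded spectral density, independent of $(W,E)$,*

*such that $G_{xy}\to[(W+D)^{-1}]_{xy}$ in probability for all $x,y$. On every finite set of cells, the conditional law and covariance of $(\Delta,E)$ given $W$ converge in probability to those of*

$$\big(h+(W+D)^{-1}W(E-h),\;E\big).\tag{5}$$

This is (2) with $\mu=Z^\star+h$. The proof takes three propositions. They use two facts about smooth functions $f$ of a standard Gaussian vector.

**(G1)** For $q\ge2$, $\|f-\mathbb Ef\|_{L^q}\le C_q\|\nabla f\|_{L^q}$, and Lipschitz functions have Gaussian tails (Pisier, 1986). Consider a centred matrix with sides $O(n)$ which is a $\kappa$-Lipschitz function of the vector. By a union bound over nets of the unit spheres, its operator norm is at most $C_1\kappa(\sqrt n+t)$ with probability at least $1-e^{-n-t^2}$.

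**(G2)** The total variation distance between $f$ and the normal law with the same mean and variance is at most $2\sqrt5\,\kappa_1\kappa_2/\operatorname{Var}f$. Here $\kappa_1$ and $\kappa_2$ are the $L^4$ norms of $\|\nabla f\|$ and $\|\nabla^2f\|_{op}$ (Chatterjee, 2009, Theorem 2.2).

We call a sequence *asymptotically Gaussian* if its characteristic function differs by $o(1)$ from that of the matching normal law. By (G2), $\kappa_1\kappa_2\to0$ is sufficient, the case of vanishing variance being trivial.

Propositions 1 and 2 allow any fixed weights $w_x\in[0,1]$. They use only bounds on the operator norms of the filters and of the map producing $\Xi$, so these need not be circulant.

**Proposition 1.** *The following hold uniformly in the weights.*

*(a) $\varepsilon I\preceq\nabla^2\rho_\varepsilon\preceq CI$, and the trilinear form $\nabla^3\rho_\varepsilon$ has norm at most $Cn^{-1/2}$.*

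*(b) With probability $1-O(e^{-n})$, $\|Z^\varepsilon\|_{op}\le C_1\sqrt{n/\varepsilon}$ and $\|W\odot Y\|_{op}\le C_1\sqrt n$.*

*(c) For $\|a\|,\|b\|\le1$, the variable $\langle a,\Delta\rangle+\langle b,E\rangle$ is centred, has bounded moments of every order, and is asymptotically Gaussian, uniformly in $a,b$.*

*(d) $\|G_{xy}-\mathbb EG_{xy}\|_{L^q}=O(n^{-1/2})$ for every $q$, uniformly in $x,y$.*

*Proof.* Put $\psi(t)=t/\sqrt{t^2+\varepsilon^2}$ and $\Gamma_t=(H(Z)-i\sqrt{\varepsilon^2+t^2}\,I)^{-1}$. Then $\psi(H(Z))=\frac2\pi\int_0^\infty\operatorname{Re}\Gamma_t\,dt$, and

$$\nabla\rho_\varepsilon(Z)=\varepsilon Z+\nu\sqrt n\,K\,\psi(H(Z))_{12}\,L,\tag{6}$$

$$\nabla^2\rho_\varepsilon[a,b]=\varepsilon\langle a,b\rangle-\frac{\nu n}\pi\operatorname{Re}\int_0^\infty\operatorname{tr}\big(\Gamma_tH(a)\Gamma_tH(b)\big)\,dt,\tag{7}$$

where the subscript 12 denotes the upper right block. We have $\|\Gamma_t\|_{op}\le(\varepsilon^2+t^2)^{-1/2}$ and $\|H(a)\|\le C_1n^{-1/2}\|a\|$. A third derivative inserts one more factor of each kind. Together with convexity of the trace term in $\rho_\varepsilon$, this proves (a).

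Write $Z=Z^\varepsilon$ and differentiate $\nabla\rho_\varepsilon(Z)=W(Y-Z)$ along any smooth path of data and weights:

$$\begin{aligned}\dot Z&=G\big[W\dot Y+\dot W(Y-Z)\big],\\
\ddot Z&=G\big[W\ddot Y-\nabla^3\rho_\varepsilon[\dot Z,\dot Z]+2\dot W(\dot Y-\dot Z)+\ddot W(Y-Z)\big],\\
\dot G&=-G\big(\dot W+\nabla^3\rho_\varepsilon[\dot Z]\big)G.\end{aligned}\tag{8}$$

Since $GW^2G\preceq G\preceq\varepsilon^{-1}I$, the map $Y\mapsto Z^\varepsilon$ is $\varepsilon^{-1/2}$-Lipschitz. It is also odd. Changing the signs of $\xi_j$, $\Xi$ and $E$ shows that $Y$, $Z^\varepsilon$ and $\Delta$ are centred.

Let $U^\star$ and $V^\star$ have columns $P_j\xi_j$ and $Q_j\xi'_j$. By (G1), their operator norms are at most $C_1\sqrt n$ with probability $1-O(e^{-n})$. Replace them by their projections onto the operator-norm ball of that radius. This preserves the sign symmetry and makes $Y$ a $C_1$-Lipschitz function of the Gaussian variables. Now (G1) gives (b).

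For the original $Y$, along any unit direction in the Gaussian variables,

$$\|\dot Y\|\le\Lambda:=C_1\Big(1+\frac{\|U^\star\|_{op}+\|V^\star\|_{op}}{\sqrt n}\Big),\qquad\|\ddot Y\|\le C_1n^{-1/2}.\tag{9}$$

The same bounds hold for $Z^\star$, and $\Lambda$ has bounded moments. With fixed weights, (8) gives
$$\|\dot\Delta\|\le C\Lambda,\qquad\|\ddot\Delta\|\le C\Lambda^2n^{-1/2},\qquad|\dot G_{xy}|\le C\Lambda n^{-1/2}.$$
Statements (c) and (d) follow from (G1) and (G2). □

The exceptional event in (b) is negligible in all expectations below, because $\|Z^\varepsilon\|\le\varepsilon^{-1/2}\|Y\|$.

**Proposition 2.** *Let $(Z,G)$ and $(Z',G')$ be the smoothed fits and inverse Hessians for the inputs $(W,Y,K,L)$ and $(W',Y',K',L')$. With $\kappa=\|K-K'\|+\|L-L'\|$,*

$$\|Z'-Z\|+\|G'-G\|\le C\Big(\|W'(Y'-Y)\|+\|(W'-W)(Y-Z)\|+\|W'-W\|+\kappa\big(\sqrt n+\|Z\|_{op}\big)\Big).$$

*Proof.* By strong convexity, $\varepsilon\|Z'-Z\|$ is at most the norm of the gradient of the second objective at $Z$. This gradient is
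$$W'(Y-Y')+(W'-W)(Z-Y)+(\nabla\rho'_\varepsilon-\nabla\rho_\varepsilon)(Z).$$
The matrix function $\psi$ is bounded in operator norm and Lipschitz in Frobenius norm. By (6), the last term therefore has norm at most $C\kappa(\sqrt n+\|Z\|_{op})$.

By (7), $\nabla^2\rho_\varepsilon-\varepsilon I$ is an integral of finite sums of maps $a\mapsto M_1aM_2$ and $a\mapsto M_1a^TM_2$. Each $M_i$ is a block of $\Gamma_t$ multiplied on each side by $K$ or $L$. As an $N\times N$ matrix, such a map has Frobenius norm $\|M_1\|\|M_2\|$. Changing one factor at a time and using the resolvent identity, we find that the two Hessians differ by at most
$$C\sqrt n\big(\kappa+\|H'(Z')-H(Z)\|\big)\le C\big(\kappa\sqrt n+\kappa\|Z\|_{op}+\|Z'-Z\|\big).$$
Finally, $G'-G=G'(G^{-1}-G'^{-1})G$. □

The next proposition shows that distant parts of $W$ have no effect on local covariances. We write $o_\ell(1)$ for a quantity whose upper limit in $n$ tends to zero as $\ell\to\infty$.

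**Proposition 3.** *Let $F$ be a finite set containing $o$. Each entry of $G_{FF}$, and each conditional covariance of $(\Delta_F,E_F)$ given $W$, is within $o_\ell(1)$ in $L^1$ of a function of $(w_z)_{|z|\le2\ell}$. Moreover,*

$$\mathbb E\sum_{|y|>2\ell}\mathbb E[G_{oy}\mid W]^2=o_\ell(1).\tag{10}$$

*Proof.* We compare the model with one made of independent pieces. Cut $\mathbb Z_n$ and $\mathbb Z_m$ into arcs of lengths between $\ell$ and $2\ell$. A *tile* is a product of two arcs. Delete the entries of $K,L,P_j,Q_j$ which join different arcs, and the terms of the convolution defining $\Xi$ which join different tiles. Operator norms do not increase. Each filter changes, in squared Frobenius norm, by at most
$$Cn\sum_t\alpha_t^2\min(1,t/\ell)=n\,o_\ell(1).$$

Write $w_x=\mathbf 1\{\gamma_x\le\Phi^{-1}(p)\}$ with independent standard Gaussian $\gamma_x$. Replace this indicator by a smooth function of $\gamma_x$, with values in $[0,1]$, which differs from it only on an interval of length $1/\ell$.

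Mark the resulting model by primes. The components of $Z^\star$ are independent and centred, so $\mathbb E\|Y'-Y\|^2=N\,o_\ell(1)$. Applying Proposition 1 conditionally on $\gamma$, and then Proposition 2, gives

$$\mathbb E\|\Delta'-\Delta\|^2+\mathbb E\|G'-G\|^2=N\,o_\ell(1).\tag{11}$$

In the primed model we may change the sign of all rows in one arc, or of all columns in one arc. This preserves the penalty and the law of the data given $\gamma$. Consequently

$$\mathbb E[G'_{xy}\mid\gamma]=0\quad\text{when $x$ and $y$ lie in different tiles.}\tag{12}$$

Equations (11) and (12), with translation invariance of the original model, prove (10).

For large $\ell$, most translates of $F$ lie inside one tile. By averaging over translates, we can position the tiling so that $F$ lies in a tile $J$ and the errors in (11), restricted to $F$, are $o_\ell(1)$.

Fix $\ell$ and condition on $\gamma_J$. Write $X\prec n^a$ if $\|X\|_{L^q}=O(n^{a+\delta})$ for all $q$ and $\delta>0$, uniformly in $\gamma_J$. Proposition 1(c,d) and (12) give

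$$\max_z|Y'_z-Z'_z|\prec1,\qquad\max_{x\in J,\ z\notin J}|G'_{xz}|\prec n^{-1/2}.$$

Now use (8) along a unit direction in all the remaining Gaussian variables, including the $\gamma_z$ outside $J$. All the following bounds are uniform in the direction.

- The first line gives $\|\dot Z'\|\prec1$.
- In the second line, the first two terms in the bracket have Euclidean norm $\prec n^{-1/2}$. The last two vanish on $J$ and have $\ell^1$ norm $\prec1$. Hence $|\ddot Z'_x|\prec n^{-1/2}$ for $x\in J$.
- In the third line, $\dot W$ vanishes on $J$ and has bounded Frobenius norm. Hence $|\dot G'_{xy}|\prec n^{-1/2}$ for $x,y\in J$.

By (G1), $G'_{xy}$ is within $o(1)$ in $L^2$ of a function of $\gamma_J$.

Next let $f=\langle a,\Delta'\rangle+\langle b,E\rangle$, with $a,b$ supported on $F$. Let $\tilde f$ be a copy with the same $\gamma$ and independent signal and noise. By the bounds above and (G2), every linear combination of $f$ and $\tilde f$ is asymptotically Gaussian given $\gamma_J$. The two variables are uncorrelated, because $\mathbb E[f\mid\gamma]=0$. They are therefore asymptotically independent. Their moments are bounded, so

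$$\operatorname{Var}\big(\mathbb E[f^2\mid\gamma]\,\big|\,\gamma_J\big)=\operatorname{Cov}(f^2,\tilde f^2\mid\gamma_J)\to0.$$

By polarisation, all the conditional covariances on $F$ are close to functions of $\gamma_J$.

Equation (11) transfers these conclusions to the original model. There the quantities depend on $\gamma$ only through $W$. Averaging $\gamma$ given $W$ replaces each approximating function of $\gamma_J$ by a function of $(w_z)_{z\in J}$, without increasing the error. □

*Proof of Theorem 2.* The quantities in Proposition 3 are bounded, and functions of finitely many $w_z$ form a finite-dimensional space. A diagonal argument gives a subsequence along which all of them converge in $L^1$ to functions of $W$.

We obtain an operator $G^\infty(W)$ on $\ell^2(\mathbb Z^2)$ with $C^{-1}I\preceq G^\infty\preceq(W+\varepsilon I)^{-1}$. By Proposition 1(c), we also obtain a limiting field $(\Delta,E)$ which, given $W$, is centred Gaussian with a bounded covariance operator. Bounded operators can be applied to this field coordinatewise in $L^2$. Both limits commute with shifts.

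Suppose $w_x=0$, and let a superscript $+$ refer to the same data with $w_x=1$. Strong convexity gives $\|\Delta^+-\Delta\|\le|E_x-\Delta_x|/\varepsilon$. By Taylor's theorem and Proposition 1(a), the identities

$$G-G^+=G^+e_xe_x^TG,\qquad\Delta^+=\Delta+G^+e_x(E_x-\Delta_x)\tag{13}$$

hold with errors $O(n^{-1/2}(1+|E_x-\Delta_x|^2))$ in every entry. They therefore hold in the limit, the second as an identity of conditional laws, jointly with $E$.

The first identity says that $D=(G^\infty)^{-1}-W$ is unchanged when any one $w_x$ is changed. By Kolmogorov's zero–one law, $D$ is non-random. It commutes with shifts, so it is a convolution, and it has the stated bounds.

Define
$$h=D^{-1}\big((W+D)\Delta-WE\big).$$
The second identity in (13) gives $(W^++D)\Delta^+-W^+E=(W+D)\Delta-WE$. Thus the conditional covariance of $(h,E)$ is also unchanged when one $w_x$ is changed, and so it is non-random. It follows that $(h,E)$ is stationary, Gaussian and independent of $W$.

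On the event $w_x=0$, the variable $E_x$ is independent of $\Delta$ and $WE$, and hence of $h$. Since the covariance does not depend on $W$, the fields $h$ and $E$ are independent. Solving the definition of $h$ for $\Delta$ gives (5). □

## 5 The exact ROPES solutions

Problem (3) is not strongly convex at $\varepsilon=0$, and the loss says nothing directly about missing cells. Nevertheless, the smoothing can be removed at every sampling rate.

**Theorem 3.** *Under Assumptions 1–4, for every $\delta>0$,*

$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\operatorname{Prob}\Big(\sup_{\hat Z}|\hat Z_o-Z^\varepsilon_o|>\delta\Big)=0,$$

*where the supremum is over all solutions of (1).*

The prediction at a missing cell is a value which, if observed there, would leave a zero residual. We first compare residuals. We then show that the residual at a cell responds to its observation with a slope bounded away from zero in probability.

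Put $R=W(Y-\hat Z)$. Optimality means that $\langle R,Z\rangle\le\rho_0(Z)$ for all $Z$, with equality at $\hat Z$. It follows that $R$ is the Euclidean projection of $WY$ onto the convex set

$$\{R':\ R'=WR',\ \ \langle R',\cdot\rangle\le\rho_0\}.\tag{14}$$

In particular, $R$ does not depend on the choice of $\hat Z$.

**Proposition 4.** *For all small $\varepsilon$ and then all large $n$,*

$$\mathbb E\|R^\varepsilon-R\|^2\le C_1\sqrt\varepsilon\,N,\qquad\mathbb E\operatorname{tr}(W-WGW)\ge N/C_1.$$

*This holds for any symmetric $K,L$ with eigenvalues bounded above and below by positive constants.*

*Proof.* Work on the event of Proposition 1(b). Since $R^\varepsilon=\nabla\rho_\varepsilon(Z^\varepsilon)$, equation (6) gives
$$\langle R^\varepsilon,Z\rangle\le\rho_0(Z)+\varepsilon\|Z^\varepsilon\|_{op}\|Z\|_*\le(1+C_1\sqrt\varepsilon)\rho_0(Z)$$
for all $Z$. Convexity gives
$$\langle R^\varepsilon,Z^\varepsilon\rangle\ge\rho_\varepsilon(Z^\varepsilon)-\rho_\varepsilon(0)\ge\rho_0(Z^\varepsilon)-C_1\varepsilon N.$$
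Therefore
$$\|R^\varepsilon-R\|^2=\langle R^\varepsilon-R,\hat Z-Z^\varepsilon\rangle\le C_1\sqrt\varepsilon\,\rho_0(\hat Z)+C_1\varepsilon N.$$
As $\rho_0(\hat Z)\le\|Y\|^2/2$, the first claim follows.

On the same event,
$$\langle WY,\hat Z\rangle\le C_1\rho_0(\hat Z)=C_1\langle R,WY-R\rangle\le C_1\|R\|\|WY\|.$$
Since $\|WY\|^2=\langle WY,\hat Z\rangle+\langle WY,R\rangle$, we get $\|WY\|\le C_1\|R\|$. With the first claim, this gives $\mathbb E\|R^\varepsilon\|^2\ge N/C_1$ for small $\varepsilon$.

Given $W$, the matrix $R^\varepsilon$ is centred. Its derivative in $Y$ is $W-WGW$, which lies between $0$ and $I$. Applying (G1) to each entry and using (9),
$$\mathbb E\|R^\varepsilon\|^2\le C_1\mathbb E\big[\Lambda^2\operatorname{tr}(W-WGW)\big].$$
Since $\Lambda\le C_1$ outside an exponentially unlikely event, the second claim follows. □

Thus the slope is positive on average. To obtain positivity at almost every cell we need a zero–one law.

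For a measurable set $B$ of frequencies in the two-dimensional torus, let $|B|$ be its normalised measure. For $\Omega\subset\mathbb Z^2$, let $\mathcal K(\Omega,B)$ be the space of complex $\ell^2$ sequences supported on $\Omega$ whose Fourier transforms are supported on $B$.

For a shift-equivariant random closed subspace with orthogonal projection $\Pi$, its von Neumann dimension is $\mathbb E\Pi_{oo}$. This dimension vanishes only for the zero subspace. For a bounded equivariant map, the dimensions of the kernel and of the closed image add up to that of the domain (Lück, 2002, Chapters 1 and 6).

The next proof adapts the area argument for erasure codes (Kudekar et al., 2017) and the comparison of codes of nearly equal rate (Reeves and Pfister, 2024).

**Proposition 5.** *Let $\Omega_p$ be a Bernoulli$(p)$ subset of $\mathbb Z^2$, and suppose $\dim\mathcal K(\Omega_p,B)>0$. Then almost surely some $g\in\mathcal K(\Omega_p\cup\{o\},B)$ has $g_o\ne0$.*

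*Proof.* Call this event $\mathcal E(\Omega_p,B)$ and its probability $\pi(p,B)$. The event is increasing in both sets and does not depend on whether $o\in\Omega_p$.

Couple the sets by independent uniform labels. For $p_1<p_2$, consider the restriction map from $\mathcal K(\Omega_{p_2},B)$ to $\ell^2(\Omega_{p_2}\setminus\Omega_{p_1})$. Its kernel is $\mathcal K(\Omega_{p_1},B)$. Let $x\in\Omega_{p_2}\setminus\Omega_{p_1}$. The image contains $e_x$ if the event for $\Omega_{p_1}$, shifted to $x$, occurs. The image vanishes at $x$ if the shifted event for $\Omega_{p_2}$ fails.

The dimension of the image therefore lies between $(p_2-p_1)\pi(p_1,B)$ and $(p_2-p_1)\pi(p_2,B)$. Summing over fine partitions,

$$\dim\mathcal K(\Omega_p,B)=\int_0^p\pi(t,B)\,dt,\qquad\int_0^1\pi(t,B)\,dt=|B|.\tag{15}$$

Fix $x\ne o$ and a frequency $\omega$ with $e^{i\omega\cdot x}\ne1$, and put $B^+=B\cup(B+\omega)$. Multiplying $g_y$ by $e^{i\omega\cdot y}-e^{i\omega\cdot x}$ removes $x$ from the support of $g$ and keeps $g_o\ne0$. The new Fourier transform is supported on $B^+$. Hence $\mathcal E(\Omega\cup\{x\},B)\subset\mathcal E(\Omega,B^+)$, and (15) gives

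$$\int_0^1\operatorname{Prob}\big(\mathcal E(\Omega_t\cup\{x\},B)\setminus\mathcal E(\Omega_t,B)\big)\,dt\le|B^+|-|B|.$$

The right side tends to zero as $\omega\to0$. So for almost every $t$, the event is almost surely unaffected by any single cell, and $\pi(t,B)\in\{0,1\}$. By (15) and the hypothesis, $\pi(t,B)=1$ for some $t<p$. Monotonicity finishes the proof. □

Take a subsequence along which Theorem 2 holds for every $\varepsilon=1/j$, with convolutions $D_j$. Put $T_j=W-W(W+D_j)^{-1}W$.

**Proposition 6.** *There is a random variable $t$, almost surely positive on $\{w_o=1\}$, such that $(T_j)_{oo}\ge t$ along a non-random subsequence of $j$.*

*Proof.* Completing the square gives

$$\langle y,T_jy\rangle=\min_v\big(\|W(y-v)\|^2+\langle v,D_jv\rangle\big).\tag{16}$$

Hence $0\preceq T_j\preceq W$ and $T_j\preceq D_j$.

By (5), the limiting residual field is $T_j(E-h)$. Its conditional covariance with $E$ is $\sigma^2T_j$. Bessel's inequality for the orthogonal variables $E_x$, together with Proposition 4, gives
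$$\mathbb E\sum_x\big((T_i)_{ox}-(T_j)_{ox}\big)^2\le C_1(i^{-1/2}+j^{-1/2}).$$
So $T_j$ converges in this norm to an equivariant operator $T$ with $0\preceq T\preceq W$. The second claim of Proposition 4 shows that $\mathbb ET_{oo}>0$.

Let $\tau_j$ and $\tau$ be the symbols of the convolutions $\mathbb ET_j$ and $\mathbb ET$. Then $\tau_j\to\tau$ in $L^2$, and the symbol of $D_j$ is at least $\tau_j$.

Put $B=\{\tau>0\}$, and let $\Omega$ be the observed set. If a fixed $y$ has Fourier transform supported off $B$, then $\mathbb E\langle y,Ty\rangle=0$, so $Ty=0$. Thus the range of $T$ lies in $\mathcal K(\Omega,B)$, and this space has positive dimension.

By Egorov's theorem there are $B'\subset B$ and $\delta>0$ such that $|B\setminus B'|<\dim\mathcal K(\Omega,B)$ and, along a subsequence, $\tau_j\ge\delta$ on $B'$. Projection onto the frequencies $B\setminus B'$ has kernel $\mathcal K(\Omega,B')$ within $\mathcal K(\Omega,B)$. This kernel therefore has positive dimension.

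On $\{w_o=1\}$, Proposition 5 supplies a unit vector $g\in\mathcal K(\Omega,B')$ with $g_o\ne0$, for instance the normalised projection of $e_o$. For every $v$,
$$|g_o|\le|\langle g,e_o-v\rangle|+|\langle g,v\rangle|\le\|W(e_o-v)\|+\delta^{-1/2}\langle v,D_jv\rangle^{1/2}.$$
By (16), $(T_j)_{oo}\ge|g_o|^2/(1+\delta^{-1})$. □

*Proof of Theorem 3.* On $\{w_o=1\}$, the result follows from Proposition 4 and translation invariance. It remains to treat $w_o=0$.

Keep all other data fixed. For $\varepsilon\ge0$, let $\phi_\varepsilon(y)$ be the residual at $o$ when the value $Z^\star_o+y$ is observed there. This function is nondecreasing and 1-Lipschitz. For $\varepsilon=0$ this follows from the projection property, and for $\varepsilon>0$ its derivative is $1-G_{oo}$.

Proposition 4 gives $p\,\mathbb E[(\phi_\varepsilon-\phi_0)(E_o)^2]\le C_1\sqrt\varepsilon$. The variable $E_o$ is independent of both functions and has a positive continuous density. Together with the Lipschitz bound, this shows that for every $M$,

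$$\sup_{|y|\le M}|\phi_\varepsilon(y)-\phi_0(y)|\to0\quad\text{in probability, as $n\to\infty$ and then $\varepsilon\to0$.}\tag{17}$$

A minimiser for $w_o=0$ remains a minimiser if its own value at $o$ is then observed. So $\phi_0(\hat Z_o-Z^\star_o)=0$ for every solution $\hat Z$ with $w_o=0$. Similarly $\phi_\varepsilon(d_\varepsilon)=0$, where $d_\varepsilon$ is the value of $\Delta_o$ for $w_o=0$.

Put $t_\varepsilon=\phi_\varepsilon(1)-\phi_\varepsilon(0)$. For fixed $\varepsilon>0$, we have $|\phi_\varepsilon''|\le Cn^{-1/2}$ by (8), and $d_\varepsilon$ is tight. Hence, uniformly on bounded sets,

$$\phi_\varepsilon(y)=t_\varepsilon(y-d_\varepsilon)+o_P(1),\qquad t_\varepsilon=1-G^+_{oo}+o_P(1),\tag{18}$$

where $G^+$ is computed with $w_o=1$.

We claim that $t_0$ is bounded away from zero in probability. Otherwise there is a subsequence on which $\operatorname{Prob}(t_0\le\delta_n)$ stays above a positive constant, for some $\delta_n\to0$. Refine it so that Proposition 6 applies. By (18), $t_{1/j}$ converges in law to $(T_j)_{oo}$ given $w_o=1$. Proposition 6 then contradicts (17).

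By (17) again, $1/t_\varepsilon$ is tight as $n\to\infty$ and then $\varepsilon\to0$. So is $\phi_\varepsilon(0)$, since $|\phi_\varepsilon(0)|\le|\phi_\varepsilon(E_o)|+|E_o|$ and $\|R^\varepsilon\|\le\|Y\|$. By (18), so is $d_\varepsilon$.

It now follows from (17) and (18) that
$$\phi_0(d_\varepsilon-\delta)<0<\phi_0(d_\varepsilon+\delta)$$
with probability tending to one. Since $\phi_0$ is nondecreasing, all its zeros then lie within $\delta$ of $d_\varepsilon$. □

## 6 Coverage of the intervals

We now prove Theorem 1. Fix $\varepsilon$, and put $v_x=\operatorname{Var}(Y_x-Z^\varepsilon_x\mid W)$.

We first note how averages over cells behave. Given $W$, the covariance operator of $(\Delta,E)$ is bounded, so its squared entries sum to $O(N)$. For all but $o(N^2)$ pairs $x,y$, the values in fixed windows around $x$ and $y$ are therefore asymptotically uncorrelated. By Proposition 1(c), they are asymptotically independent. By Proposition 1(d), entries of $G$ may be replaced by their conditional means. Chebyshev's inequality then shows that each average over cells used below is within $o_P(1)$ of its conditional mean given $W$.

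**Proposition 7.** *$(1-w_o)(\hat v_o-v_o)\to0$ in probability, as $n$, then $s$, then $r$ tend to infinity.*

*Proof.* It suffices to work along the subsequences of Theorem 2, provided that the errors in $s$ and $r$ are uniform over all possible limits.

For equivariant random operators, put $\|X\|_2^2=\mathbb E\|Xe_o\|^2$. This norm is unchanged by taking adjoints, so multiplication on either side by a bounded equivariant operator is continuous. By Proposition 3, the possible limits $G^\infty$ form a precompact set for this norm. The map
$$G^\infty\mapsto D^{-1}=\big((G^\infty)^{-1}-W\big)^{-1}$$
is Lipschitz on this set, by the resolvent identity. Hence the vectors $D^{-1}e_o$ form a precompact subset of $\ell^2$ and have uniformly small tails.

Let $J=\{y:|y|\le s\}$. By the Schur complement formula, the matrix applied to $R^\varepsilon_J$ in step 2 converges to $[(D+W\mathbf 1_{J^c})^{-1}]_{JJ}$. Also,
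$$\big\|(D+W\mathbf 1_{J^c})^{-1}e_o-D^{-1}e_o\big\|\le\varepsilon^{-1}\|\mathbf 1_{J^c}D^{-1}e_o\|.$$
The limiting residual field $W(E-\Delta)$ has bounded conditional covariance. So, as $s\to\infty$, the limit of $Y_o-\hat\mu_o$ converges in $L^2$, uniformly over all limits, to
$$E_o-\Delta_o+\big[D^{-1}W(E-\Delta)\big]_o=E_o-h_o.$$

Let $c$ be the covariance function of $E-h$. The conditional means of the terms in $\hat c(u)$ are approximated by local functions of $W$, to which the law of large numbers applies. Since $E-h$ is independent of $W$, selecting observed pairs causes no bias. Thus $\hat c(u)-c(u)\to0$ in probability as $n$ and then $s$ tend to infinity.

By (5), the limit of $Y-Z^\varepsilon$ is $(I-G^\infty W)(E-h)$. Therefore $v_o$ converges to the expression (4), with $G^\infty$ and $c$ in place of $G$ and $\hat c$, and with no truncation. The convolution with $c$ is uniformly bounded. By (10), the error from truncating at radius $r$ tends to zero uniformly. □

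*Proof of Theorem 1.* At a missing cell, $E_x$ is independent of $\Delta_x$, so $v_x\ge\sigma^2$. Proposition 1(c) gives (a) for $(Y_x-Z^\varepsilon_x)/\sqrt{v_x}$, and the remark on averages gives (b) for the same variables.

Proposition 7 and Theorem 3 allow us to replace $v_x$ by $\hat v_x$ and $Z^\varepsilon_x$ by $\hat Z_x$. Their bounds are the same at every cell, by translation invariance. Markov's inequality therefore controls the fraction of exceptional cells. This proves (a) and (b).

For (c), note that $v_x-\sigma^2=\operatorname{Var}(\Delta_x\mid W)$ at a missing cell. The same proof applies once this variance is bounded below independently of $\varepsilon$.

Condition on $W$ and $V^\star$. Then $Z^\star=\mathcal M\xi$ for a standard Gaussian vector $\xi$, and $\|\mathcal M\|_{op}\le C_1$ outside an exponentially unlikely event. Even given all of $Y$, the posterior covariance of $\xi$ is at least $(1+C_1^2/\sigma^2)^{-1}I$. Hence
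$$\mathbb E[\Delta_x^2\mid W]\ge\operatorname{Var}(Z^\star_x)/C_1-o(1),$$
as required.

For (d), the convolution with $c$ is at least $\sigma^2I$. For fixed $r$, the weights $\tilde b$ and the minimum $\tilde v_x$ therefore converge to their counterparts for $c$, which depend only on $W$. The limiting minimum is at least $\sigma^2$. We have
$$Y_x-\tilde Z_x=\sum_y\tilde b_y(Y_y-\hat\mu_y).$$
By the proof of Proposition 7, the variables $Y_y-\hat\mu_y$ converge, conditionally on $W$, to the Gaussian field with covariance $c$. This gives (a), and the remark on averages gives (b). □

## 7 Trends and boundaries

Functional data usually contain a few dominant components, and their boundaries are not periodic. Both features can be accommodated.

**Corollary 1.** *Let $Y,K,L,W$ satisfy Assumptions 1–4. Suppose that ROPES is applied to $Y+S$ with complexity matrices $\bar K,\bar L$, where:*

- *$\bar K,\bar L$ are symmetric, have eigenvalues bounded above and below by positive constants, and satisfy $\|\bar K-K\|^2+\|\bar L-L\|^2=o(n)$;*
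- *$S=S_1+S_2$, with $\mathbb E\|S_1\|_*=o(n^{3/2})$ and $\mathbb E\|S_2\|^2=o(N)$; and*
- *$(S_1,S_2,Z^\star)$ is independent of $(W,E)$.*

*Calculate $\hat v_x$, using $\bar K,\bar L$, from the residual matrix of a preliminary ROPES fit in which $\nu$ is replaced by a sufficiently large constant. Then Theorem 1(b), and its version in Theorem 1(c), hold with $Y+S$ and $Z^\star+S$ in place of $Y$ and $Z^\star$.*

The term $S_1$ can be any non-random matrix with bounded entries and rank $o(n)$. The term $S_2$ absorbs end effects in the factors. Ordinary difference matrices, stacked with a positive multiple of the identity, satisfy the first condition after taking the square root described in Section 2.

*Proof.* Let $\bar R(\cdot)$ be the residual map for $\bar K,\bar L$. Since it is a projection onto a set of the form (14),
$$\|\bar R(Y+S_1)-\bar R(Y)\|^2\le\langle\bar R(Y+S_1)-\bar R(Y),S_1\rangle\le C_1\sqrt n\,\|S_1\|_*.$$
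Adding $S_2$ changes the residual by at most $\|S_2\|$. Propositions 4 and 2 now give
$$\mathbb E\|\bar R(Y+S)-R^\varepsilon\|^2\le(C_1\sqrt\varepsilon+o(1))N.$$

At a uniformly chosen cell $x$, consider the new residual as a function of the observation $Z^\star_x+S_x+y$. It is nondecreasing and 1-Lipschitz in $y$, and it satisfies (17) in place of $\phi_0$. The last paragraph of the proof of Theorem 3 applies. It shows that $\hat Z_x-S_x-Z^\varepsilon_x\to0$ at all but a vanishing fraction of the missing cells.

For a large enough penalty constant, Proposition 1(b) shows that $WY$ belongs to the set (14) with high probability. The projection bound then shows that the preliminary residual differs from $WY$ by $o_P(N)$ in squared norm.

By Proposition 2, $Z^\varepsilon$ and $G$ change by $o_P(N)$ in squared norm. So does $\hat\mu$, because the coefficients in step 2 are bounded Lipschitz functions of $G_{JJ}$ and the residuals have bounded fourth moments. Hence each $\hat c(u)$ changes by $o_P(1)$, and so does $\hat v_x$ at all but a vanishing fraction of cells. The result follows from Theorem 1. □

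## 8 Discussion, limitations and extensions

We have shown that ROPES has an asymptotic distribution theory at ranks as large as its own model implies. Locally it behaves like kriging around a pilot with independent Gaussian error. The covariance of that error can be read from the observed cells, and this gives the variance formula (4). The formula includes the effects of shrinkage and of a badly chosen penalty.

Theorem 1(b) also helps in selecting smoothing parameters. It estimates the distribution of the prediction errors over the missing cells. Any finite list of choices of $\nu$, $K$ and $L$ can therefore be compared under a bounded continuous loss, without holding out data.

The results have several limitations. They are asymptotic, with no rates and no finite-sample rule for choosing $\varepsilon$, $r$ and $s$, and we have not tested the intervals numerically. Theorem 2 gives $D$ and the covariance of $h$ along subsequences. We estimate what is needed from the data, but we do not derive equations for these limits in terms of the model parameters.

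The factors and noise are Gaussian, and a fixed positive fraction of the cells is observed independently. Forecasting a wholly missing block, and designs with only a few observations per curve, are not covered.
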